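# A gap condition and a sharp test for the singular value characterization of the generalized Wilkinson distance

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized Wilkinson distance of a matrix is its two-norm distance to the matrices with an eigenvalue of algebraic multiplicity at least $r$. Mengi derived an inf–sup singular value formula for it, under a multiplicity assumption and a linear independence assumption at the optimum. We show that these two assumptions never hold together there. We then prove the same formula without linear independence, assuming only a one-sided singular value gap at all maximizers of the inner problem. This gap condition follows from an explicit inequality. Hence the formula is valid near every matrix that has eigenvalues of multiplicity at least $r$, all of them nonderogatory. For a prescribed eigenvalue and each $r\ge3$, the constant in the inequality is best possible. With no assumption, the formula can underestimate the distance by an arbitrarily large factor for each $r\ge 3$.

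**Mathematics Subject Classification** 15A18 · 15A60 · 65F35 · 65K10

## 1 Introduction

Wilkinson [13] studied the sensitivity of eigenvalues through the distance to matrices with multiple eigenvalues. For $A\in\mathbb C^{n\times n}$ and $2\le r\le n$, let

$$W_r(A,\lambda)=\min\{\|A-B\|:\ \lambda\text{ is an eigenvalue of }B\text{ of multiplicity at least }r\},$$

and let $W_r(A)=\min_\lambda W_r(A,\lambda)$. Here $\|\cdot\|$ is the two-norm, and multiplicities of eigenvalues are algebraic. Let $\Gamma$ be the strictly upper triangular $r\times r$ matrix with entries $\gamma_{j,k}$, and write $\sigma_j$ for the $j$th largest singular value. Put

$$\mathcal A(A,\lambda,\gamma)=I_r\otimes(A-\lambda I)+\Gamma\otimes I_n,$$

$$\tau_r(A,\lambda)=\sup_\gamma\sigma_{nr-r+1}(\mathcal A(A,\lambda,\gamma)),\qquad \tau_r(A)=\inf_\lambda\tau_r(A,\lambda).$$

Then $\tau_r(A,\lambda)\le W_r(A,\lambda)$, and Malyshev [10] proved equality for $r=2$. For general $r$, Mengi [11, Theorem 2.8] proved

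$$W_r(A)=\tau_r(A)\tag{1.1}$$

under two assumptions at an optimal point $(\lambda_*,\gamma_*)$: the singular value is simple, and the $r$ blocks of its singular vector are linearly independent. Ikramov and Nazari [5] stated the case $r=3$, $\lambda=0$ without assumptions. Lippert [8] considered several prescribed eigenvalues. Kressner, Mengi, Nakić and Truhar [7] extended the formula to pencils, keeping both assumptions.

In this work we show that the two assumptions of [11], which can hold at a prescribed $\lambda$, are incompatible at a minimizing $\lambda_*$ (Theorem 2.12). Thus [11, Theorem 2.8] does not establish (1.1) for any matrix. Our main results, Theorems 2.9 and 2.10, replace them by the condition that $\sigma_{nr-r}>\sigma_{nr-r+1}$ at every maximizing $\gamma$ in a sufficiently large ball. This condition is implied by Mengi's assumptions, and it holds at $\lambda_*$ for a nonempty open set of matrices. Along the way we prove that every $A$ has a nearest matrix which differs from it by a perturbation of rank at most $r-1$.

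In Sect. 3 we prove that $W_r(A,\lambda)=\tau_r(A,\lambda)$ whenever $\delta=\sigma_{n-1}(A-\lambda I)$ is positive and

$$\tau\sum_{j=1}^r\frac{(\alpha+\tau)^{j-1}}{\delta^j}<1,\qquad\text{where }\tau=\tau_r(A,\lambda),\quad\alpha=\|A-\lambda I\|.\tag{1.2}$$

This test requires no information about maximizers or singular vectors. Section 4 shows, for every $r\ge3$, that the constant $1$ in this test cannot be increased and that $W_r(A)/\tau_r(A)$ is unbounded. In particular the unconditional statement in [5] is incorrect.

## 2 The singular value characterization under a gap condition

### 2.1 Sylvester form of the lower bound

Write $A_\lambda=A-\lambda I$ and $[X,Y]=XY-YX$. Let $\mathcal N_k$ be the set of nilpotent $k\times k$ matrices, and let $\mathcal N_k(R)$ consist of those of norm at most $R$. As in [7], we work with the operator

$$L_NX=A_\lambda X-XN,\qquad N\in\mathcal N_k,$$

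on $\mathbb C^{n\times k}$ with the Frobenius inner product. Its $j$th *smallest* singular value is denoted by $s_j(N)$ or $s_j(\lambda,N)$. For $N=-\Gamma^T$ the matrix of $L_N$ is $\mathcal A(A,\lambda,\gamma)$. Unitary similarities of $N$ preserve $s_j(N)$, so the Schur form gives

$$\tau_r(A,\lambda)=\sup_{N\in\mathcal N_r}s_r(N).$$

Both $\tau_r(A,\lambda)$ and $W_r(A,\lambda)$ are Lipschitz in $(A,\lambda)$.

Given a level $\sigma>0$, let $c(N)$ be the number of singular values of $L_N$ not exceeding $\sigma$. Equivalently, $c(N)$ counts the nonpositive eigenvalues of the Hermitian form

$$q_N(X)=\|L_NX\|_F^2-\sigma^2\|X\|_F^2 .$$

This count is additive under direct sums, both in $N$ and in $A$.

A *$\sigma$-pair* of $N$ is a pair $(U,V)$ of nonzero matrices with

$$A_\lambda V-VN=\sigma U,\qquad A_\lambda^*U-UN^*=\sigma V.\tag{2.1}$$

Computing $U^*A_\lambda V$ from each equation gives the identity (see [7])

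$$\sigma(U^*U-V^*V)=[N,U^*V].\tag{2.2}$$

We call the pair *balanced* if $U^*U=V^*V$. We call $N$ *irreducible* if no proper nonzero subspace is invariant under both $N$ and $N^*$. In that case every Hermitian matrix commuting with $N$ is scalar.

The next standard result is the first-order splitting of a Hermitian eigenvalue [6, Chap. II], applied to $\begin{bmatrix}0&L\\L^*&0\end{bmatrix}$.

**Theorem 2.1** *Let $L$ be a square matrix and $\sigma=\sigma_j(L)>0$, where $j=1$ or $\sigma_{j-1}(L)>\sigma$. Then*

$$\sigma_j(L+E)=\sigma+\max\operatorname{Re}(u^*Ev)+O(\|E\|^2),$$

*the maximum being over unit vectors with $Lv=\sigma u$ and $L^*u=\sigma v$.*

We also use the classical dimension formula for the Sylvester equation [4, Chap. VIII]. If $B$ has Jordan blocks of sizes $m_i$ at $\lambda$, and $N$ has blocks of sizes $n_j$, then

$$\dim\{X:(B-\lambda I)X=XN\}=\sum_{i,j}\min(m_i,n_j).\tag{2.3}$$

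Part (i) below is the known lower bound.

**Theorem 2.2** *Let $N\in\mathcal N_k$, and let $\lambda$ be an eigenvalue of $B$ of multiplicity $m$.*

*(i) $s_j(N)\le\|A-B\|$ for $j\le\min(k,m)$.*

*(ii) If $m\ge k$ and $s_k(N)=\|A-B\|=\sigma>0$, then $N$ has a balanced $\sigma$-pair with $(A-B)V=\sigma U$.*

*Proof* The space $\mathcal K$ in (2.3) has dimension at least $\min(k,m)$, and $L_NX=(A-B)X$ on $\mathcal K$. This gives (i).

In (ii), $q_N$ is nonpositive on $\mathcal K$ and has at most $k-1$ negative eigenvalues. Choose a nonzero $V\in\mathcal K$ orthogonal to their eigenvectors. Then $V$ lies in the kernel of $q_N$, so $U=(A-B)V/\sigma$ completes a $\sigma$-pair. The matrix $V^*V-U^*U$ is positive semidefinite with trace zero, so it vanishes. □

The following construction goes back to [12] and is used in [10, 11]. For us, irreducibility supplies the linear independence.

**Theorem 2.3** *Let $(U,V)$ be a balanced $\sigma$-pair of an irreducible $N\in\mathcal N_k$. Then $U$ and $V$ have rank $k$, and $B=A-\sigma UV^+$ satisfies*

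$$\|A-B\|=\sigma,\qquad(B-\lambda I)V=VN,\qquad U^*(B-\lambda I)=NU^*.\tag{2.4}$$

*Here $V^+$ is the Moore–Penrose inverse. In particular $W_k(A,\lambda)\le\sigma$.*

*Proof* The matrices $U$ and $V$ have the same kernel. By (2.1) it is invariant under $N$ and $N^*$, so it is zero. Balance makes $UV^+$ a partial isometry from $\operatorname{Range}V$ onto $\operatorname{Range}U$, with $UV^+V=U$ and $U^*UV^+=V^*$. Now (2.4) follows from (2.1). □

### 2.2 Moving the multiple eigenvalue

Let $\lambda$ be an eigenvalue of $B$ of multiplicity at least $k\ge1$. Call $E$ *admissible* if there are matrices $B_t=B+tE+o(t)$, as $t\downarrow0$, with eigenvalues $\lambda_t\to\lambda$ of multiplicity at least $k$. Conjugation by $e^{tZ}$ shows that $E+[Z,B]$ is then admissible for every $Z$. The use of commutators and Jordan blocks in the next proof is in the spirit of [3].

**Theorem 2.4** *If $\operatorname{Re}\operatorname{tr}(ME)\le0$ for every admissible $E$, then $\operatorname{rank}M<k$.*

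*Proof* The statement is invariant under shifts and simultaneous similarities. So take $\lambda=0$ and $B=B_0\oplus B_1$, with $B_0$ nilpotent of order $m\ge k$ and $B_1$ invertible. If all complex multiples of $E$ are admissible, then $\operatorname{tr}(ME)=0$. Taking $E=[Z,B]$ shows that $M$ commutes with $B$.

Suppose $\operatorname{rank}M\ge k$. Let $\mathcal V$ be any $k$-dimensional invariant subspace of $B_0$. Every $E$ vanishing on $\mathcal V$ is admissible, so $\operatorname{Range}M\subseteq\mathcal V$. Hence $M=M_0\oplus0$ has rank $k$, and $\mathcal V$ is unique. If $B_0$ had several Jordan blocks and $m>k$, initial segments of its Jordan chains would give two different such subspaces. Two cases remain.

First let $B_0=J_m$, a single upper Jordan block. Then $M_0$ is a polynomial in $J_m$ of rank $k$, so its $(k,m)$ entry is nonzero. The polynomial

$$z^m-\sum_{j=0}^{k-1}\binom mj\mu^{m-j}(z-\mu)^j$$

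vanishes to order at least $k$ at $\mu$. Its companion matrix is

$$J_m+\binom m{k-1}\mu^{m-k+1}e_me_k^T+O(|\mu|^{m-k+2}).$$

Thus every complex multiple of $e_me_k^T\oplus0$ is admissible. This forces the $(k,m)$ entry of $M_0$ to vanish, a contradiction.

Now let $m=k$. Take any basis in which $B_0$ is strictly upper triangular. Then $E_0\oplus0$ is admissible whenever $E_0$ is upper triangular with constant diagonal. Hence $M_0$ is upper triangular with trace zero. Any nonzero vector of $\ker B_0$ can serve as the first basis vector, so $M_0$ acts as a scalar on $\ker B_0$. Every eigenspace of $M_0$ is invariant under $B_0$, and so contains a nonzero vector of $\ker B_0$. Therefore $M_0$ has only one eigenvalue, which must be zero. This contradicts $\operatorname{rank}M_0=k$. □

For $r=2$ the next result is known from [1, 2].

**Corollary 2.5** *For every $A$, the distance $W_r(A)$ is attained by a perturbation of rank at most $r-1$.*

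*Proof* For an integer $p\ge1$, let $\Delta_p$ minimize $\operatorname{tr}((\Delta^*\Delta)^p)$ subject to $A-\Delta$ having an eigenvalue of multiplicity at least $r$. Differentiating along admissible directions shows that Theorem 2.4 applies to $M=(\Delta_p^*\Delta_p)^{p-1}\Delta_p^*$ with $k=r$. So $\operatorname{rank}\Delta_p=\operatorname{rank}M<r$. Since $\|\Delta_p\|\le n^{1/(2p)}W_r(A)$, any limit point of $\Delta_p$ has the required properties. □

**Theorem 2.6** *Under the assumptions of Theorem 2.3, every neighborhood of $\lambda$ contains a point $\mu$ with $W_k(A,\mu)<\sigma$.*

*Proof* Take $B$ as in Theorem 2.3. Since $VU^*$ has rank $k$, Theorem 2.4 gives an admissible $E$ with $\operatorname{Re}\operatorname{tr}(U^*EV)>0$.

By (2.4), $U^*[Z,B]V=[Y,N]$, where $Y=U^*ZV$ is arbitrary. A Hermitian matrix is orthogonal to the Hermitian parts of all $[Y,N]$ exactly when it commutes with $N$, that is, when it is scalar. These Hermitian parts therefore fill the space of traceless Hermitian matrices. After adding a suitable $[Z,B]$ to $E$, we may assume that the Hermitian part of $U^*EV$ is a positive multiple of $I$.

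The unit singular vector pairs for the largest singular value of $A-B$ are $(Ux,Vx)$ with $\|Vx\|=1$. Theorem 2.1 gives

$$\|A-B_t\|=\sigma-t\min_{\|Vx\|=1}\operatorname{Re}(x^*U^*EVx)+o(t)<\sigma$$

for small $t>0$. Take $\mu=\lambda_t$. □

### 2.3 Construction of an optimal perturbation

**Definition 2.7** The *gap qualification* holds at $\lambda$ if, for some finite $R>\|A_\lambda\|+\tau_r(A,\lambda)$, every maximizer $N$ of $s_r$ over $\mathcal N_r(R)$ satisfies $s_r(N)<s_{r+1}(N)$.

In terms of $\mathcal A(A,\lambda,\gamma)$, this asks for $\sigma_{nr-r}>\sigma_{nr-r+1}$ at the maximizers over $\|\Gamma\|\le R$. Ties with smaller singular values are allowed. If $\tau_r(A,\lambda)$ is attained and the inequality holds at all global maximizers, then any large $R$ will do.

Fix such an $R$, and put $\phi(\mu)=\max_{N\in\mathcal N_r(R)}s_r(\mu,N)$. The following description of the maximizers is proved in the next subsection.

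**Theorem 2.8** *Suppose the gap qualification holds at $\lambda$ and $\sigma=\phi(\lambda)>0$. Then for some $1\le k\le r$ there is an irreducible $N_1\in\mathcal N_k(R)$, with a balanced $\sigma$-pair $(U,V)$, such that*

*(i) $W_k(A,\lambda)=s_k(N_1)=\sigma$;*

*(ii) if $k<r$, then $N_1\oplus0_{r-k}$ maximizes $s_r$ over $\mathcal N_r(R)$, and $U^*V$ is nilpotent.*

When $k=r$, Theorem 2.3 provides an optimal perturbation. The main step is to show that $k<r$ cannot persist on an open set of values of $\lambda$.

**Theorem 2.9** *If the gap qualification holds at $\lambda$, then $W_r(A,\lambda)=\tau_r(A,\lambda)=\phi(\lambda)$.*

*Proof* Since $\phi(\lambda)\le\tau_r(A,\lambda)\le W_r(A,\lambda)$, it suffices to prove $W_r(A,\lambda)\le\phi(\lambda)$. If $\phi(\lambda)=0$, apply (2.3) with $B=A$ and $N$ a small multiple of $J_r$. It shows that $\lambda$ already has multiplicity at least $r$.

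Suppose $\phi(\lambda)>0$. By continuity and the compactness of $\mathcal N_r(R)$, there is an open disc $\mathcal D$ about $\lambda$ on which $\phi>0$ and the gap qualification holds with the same $R$. For each $\mu\in\mathcal D$, choose $k(\mu)$, $N_\mu$, $U_\mu$, $V_\mu$ as in Theorem 2.8. We claim that the points with $k(\mu)=r$ are dense in $\mathcal D$.

Otherwise $k(\mu)<r$ throughout some open disc $\mathcal D'\subseteq\mathcal D$. For $\mu\in\mathcal D'$, apply Theorem 2.1 at the maximizer $N_\mu\oplus0$, using the pair $(U_\mu,V_\mu)$ padded with zero columns. Since $\operatorname{tr}(U_\mu^*V_\mu)=0$,

$$\phi(\mu+h)\ge s_r(\mu+h,N_\mu\oplus0)\ge\phi(\mu)-O(|h|^2).$$

Thus the gradient of $\phi$ vanishes wherever it exists in $\mathcal D'$. As $\phi$ is Lipschitz, it equals a constant $\sigma$ on $\mathcal D'$.

Let $k$ be the largest value of $k(\mu)$ on $\mathcal D'$. Theorem 2.6, applied at a point where this value is taken, gives $\mu\in\mathcal D'$ with $W_k(A,\mu)<\sigma$. But

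$$\sigma=W_{k(\mu)}(A,\mu)\le W_k(A,\mu).$$

This contradiction proves the claim.

Now let $\mu\to\lambda$ through points with $k(\mu)=r$. The matrix

$$A-\phi(\mu)U_\mu V_\mu^+\tag{2.5}$$

is at distance $\phi(\mu)$ from $A$ and has $\mu$ as an eigenvalue of multiplicity at least $r$. Any limit point is at distance $\phi(\lambda)$ from $A$ and has $\lambda$ as such an eigenvalue. □

We can now state the characterization of $W_r(A)$. Minimizers of $\tau_r(A,\cdot)$ exist because $\tau_r(A,\lambda)\ge s_r(0_r)\ge|\lambda|-\|A\|$.

**Theorem 2.10** *Suppose the gap qualification holds at a global minimizer $\lambda_*$ of $\tau_r(A,\cdot)$. Then*

*(i) $W_r(A)=\tau_r(A)$, and some nearest matrix has $\lambda_*$ as an eigenvalue of multiplicity at least $r$.*

*If moreover $\tau_r(A)>0$, and $k,U,V$ are given by Theorem 2.8 at $\lambda_*$, then*

*(ii) $k\le r-1$ and $W_{r-1}(A,\lambda_*)=W_r(A)$;*

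*(iii) a nearest matrix is obtained as a limit of matrices (2.5), and when $k=r-1$ one is given by $A-\tau_r(A)UV^+$.*

*Proof* Theorem 2.9 gives $W_r(A)\le W_r(A,\lambda_*)=\tau_r(A)\le W_r(A)$. This proves (i) and the first part of (iii).

Theorem 2.6 excludes $k=r$. Since $W_k(A,\lambda_*)=W_r(A,\lambda_*)$ and $W_j$ is nondecreasing in $j$, (ii) follows.

Finally let $k=r-1$ and $B=A-\tau_r(A)UV^+$. If $\lambda_*$ had multiplicity exactly $k$ in $B$, then by (2.4) the columns of $V$ and $U$ would span its right and left generalized eigenspaces. Then $U^*V$ would be invertible, whereas it is nilpotent. □

### 2.4 The derivation of Theorem 2.8

We first show that the constraint $\|N\|\le R$ does not disturb the balance property.

**Theorem 2.11** *Let $N$ maximize $s_r$ over $\mathcal N_r(R)$, with $0<\sigma=s_r(N)<s_{r+1}(N)$ and $R>\|A_\lambda\|+\sigma$. Then every $\sigma$-pair of $N$ is balanced.*

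*Proof* Normalize the pair so that $\|U\|_F=\|V\|_F=1$. Put $D=U^*U-V^*V$ and

$$N(t)=e^{-tD}Ne^{tD}=N+t[N,D]+O(t^2),\qquad t>0.$$

By (2.2), $-\operatorname{tr}(U^*V[N,D])=\sigma\|D\|_F^2$. Theorem 2.1 therefore gives

$$s_r(N(t))\ge\sigma+t\sigma\|D\|_F^2-O(t^2).\tag{2.6}$$

If $\|N\|<R$, maximality yields $D=0$.

Suppose $\|N\|=R$, and let $\xi,\eta$ be unit vectors with $N\xi=R\eta$ and $N^*\eta=R\xi$. From (2.1),

$$RV\eta=A_\lambda V\xi-\sigma U\xi,\qquad RU\xi=A_\lambda^*U\eta-\sigma V\eta.$$

Define $a,b\ge0$ by $a^2=\|V\eta\|^2+\|U\xi\|^2$ and $b^2=\|V\xi\|^2+\|U\eta\|^2$. The triangle inequality gives

$$(R-\sigma)a\le\|A_\lambda\|\,b.\tag{2.7}$$

Hence $a\le b$, and $\eta^*[N,D]\xi=R(a^2-b^2)\le0$. By Theorem 2.1, $\|N(t)\|\le R+O(t^2)$. Multiplying $N(t)$ by a factor $1-O(t^2)$ returns it to $\mathcal N_r(R)$ and preserves (2.6). Again $D=0$. □

*Proof of Theorem 2.8* At the level $\sigma=\phi(\lambda)$ we have $c(N)\ge r$ on $\mathcal N_r(R)$, with equality at maximizers. After a unitary similarity, write a maximizer as $N_1\oplus N_2$, where $N_1\in\mathcal N_k(R)$ is irreducible and $\sigma$ is a singular value of $L_{N_1}$.

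Padding with zero columns and using Theorems 2.11 and 2.3, we see that every $\sigma$-pair of $N_1$ is balanced and of rank $k$. Fix one such pair $(U,V)$. Then $W_k(A,\lambda)\le\sigma$, so Theorem 2.2 gives $c(N_1)\ge k$ and $c(0_1)\ge1$. Also $\|N_1\|<R$, since otherwise (2.7) would hold with $a=b>0$. If $k=r$ we are done, so let $k<r$.

*Step 1: $N_2$ can be replaced by zero.* The set

$$\mathcal S=\{M\in\mathcal N_{r-k}(R):\ s_{r+1}(N_1\oplus M)>\sigma\}$$

is relatively open and contains $N_2$. For $M\in\mathcal S$, exactly $r$ singular values are at most $\sigma$, and one of them equals $\sigma$. So $N_1\oplus M$ is a maximizer. Limits of maximizers are maximizers, and hence the gap qualification makes $\mathcal S$ closed.

Since $\mathcal N_{r-k}(R)$ is star-shaped, it is connected, and so $0\in\mathcal S$. Thus $N_1\oplus0$ is a maximizer and $c(N_1)+(r-k)c(0_1)=r$. It follows that

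$$c(N_1)=k,\qquad c(0_1)=1.\tag{2.8}$$

In particular $s_k(N_1)=\sigma$, which proves (i). Padding with zeros also gives

$$c(N')\ge k+1\quad\text{for all }N'\in\mathcal N_{k+1}(R).\tag{2.9}$$

It remains to show that $U^*V$ is nilpotent.

*Step 2: the case $k=1$.* Here $s_2(0_2)=\sigma<s_3(0_2)$. With $\xi=(1,1)^T$, the pair $(U\xi^T,V\xi^T)$ is a $\sigma$-pair of $0_2$. If the scalar $U^*V$ were nonzero, Theorem 2.1 would give $s_2(te_1e_2^T)>\sigma$ for small complex $t$ of suitable argument. This contradicts (2.9).

*Step 3: simplicity for $k\ge2$.* By (2.8), a subspace on which $\|A_\lambda x\|=\sigma\|x\|$ has dimension at most one. The space $V\ker N_1$ is such a subspace. So $N_1$ has a single Jordan block. Let $e$ span $\ker N_1$ and let $f$ span $\ker N_1^*$.

On the right singular subspace of $L_{N_1}$ for $\sigma$, the map $V'\mapsto V'e$ is injective, because each nonzero $V'$ has rank $k$. Its image is again a subspace of the kind just described. So $\sigma$ is a simple singular value of $L_{N_1}$.

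Moreover, $\sigma$ is not a singular value of $A_\lambda$. If it were, it would be the smallest by (2.8). Then $A_\lambda Ve=\sigma Ue$ and $\|Ue\|=\|Ve\|$ would imply $A_\lambda^*Ue=\sigma Ve$. By (2.1) this gives $N_1^*e=0$, contradicting irreducibility.

*Step 4: a second-order perturbation for $k\ge2$.* Put $H=A_\lambda A_\lambda^*-\sigma^2I$ and $G=V^*H^{-1}V$. By (2.2), $U^*V$ commutes with $N_1$, so $U^*V=p(N_1)$ for a polynomial $p$. Suppose $p(0)\ne0$.

Equation (2.1) gives $HUf=\sigma VN_1f$. For $z_0=N_1f$ we obtain

$$Gz_0=\sigma^{-1}V^*Uf=\sigma^{-1}\overline{p(0)}f\ne0,\qquad z_0^*Gz_0=0.$$

Hence $G$ is indefinite. Choose $z$ with $z^*Gz<0$. For small real $t$, the matrix

$$N'=\begin{bmatrix}N_1&tz\\0&0\end{bmatrix}$$

belongs to $\mathcal N_{k+1}(R)$, and

$$q_{N'}([X\ \ y])=q_{N_1}(X)+\|A_\lambda y-tXz\|^2-\sigma^2\|y\|^2.$$

The block of this form in $y$ is $A_\lambda^*A_\lambda-\sigma^2I$, which is invertible with one negative eigenvalue. Its Schur complement is

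$$q_{N_1}(X)-t^2\sigma^2(Xz)^*H^{-1}(Xz).$$

The form $q_{N_1}$ has $k-1$ negative eigenvalues and a simple zero eigenvalue with eigenvector $V$. The added term is positive at $V$, so that eigenvalue becomes positive for small $t\ne0$. Thus $c(N')=k$, contradicting (2.9). Therefore $p(0)=0$, and $U^*V$ is nilpotent. □

### 2.5 Comparison with Mengi's theorem

**Theorem 2.12** *Suppose $\tau_r(A,\lambda)$ is attained at $N$, the singular value $\sigma=s_r(N)$ is simple, and its left singular vector $U$ has rank $r$. Then the gap qualification holds at $\lambda$, and $\lambda$ is not a local minimizer of $\tau_r(A,\cdot)$.*

*Proof* Simplicity and $r\ge2$ give $\sigma>0$. The $\sigma$-pair $(U,V)$ is balanced by Theorem 2.11 with $R$ large. If $N$ were reducible, a simple singular vector would be supported on one summand, contrary to $\operatorname{rank}U=r$. So $N$ is irreducible. Theorem 2.6 gives points $\mu$ arbitrarily close to $\lambda$ with $\tau_r(A,\mu)\le W_r(A,\mu)<\sigma$.

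Now let $N'$ be any maximizer. Theorem 2.2(ii), with $B=A-\sigma UV^+$, gives a balanced $\sigma$-pair of $N'$ with $U'=UV^+V'$. Since $UV^+$ is a partial isometry, $V'=VT$ and $U'=UT$ for some $T\ne0$. By (2.1), $NT=TN'$ and $N^*T=TN'^*$. Hence $TT^*$ commutes with $N$ and is scalar. So $N'$ is unitarily similar to $N$, and $s_r(N')<s_{r+1}(N')$. □

The relation to the earlier results is therefore as follows.

- For a prescribed $\lambda$, Theorem 2.9 covers every case covered by the two assumptions of [11].
- At a minimizing $\lambda_*$ those assumptions are never both met. Theorem 2.10 applies on the open sets of Corollary 3.2 below.
- If $\tau_r(A)>0$ and the gap qualification holds at $\lambda_*$, then full rank occurs at a dense set of nearby $\mu$. This is consistent with the low-precision experiments in [11], where linear independence was usually observed.
- For $r=2$, Malyshev's formula needs no qualification. In that case the identity in Theorem 2.10(ii) reads $W_2(A)=\sigma_n(A-\lambda_*I)$, as in [1, 2].

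## 3 Verification of the gap qualification

The freedom to restrict $N$ to a ball lets us bound $s_{r+1}$ uniformly.

**Theorem 3.1** *If $\sigma_{n-1}(A-\lambda I)>0$ and (1.2) holds, then the gap qualification holds at $\lambda$, and $W_r(A,\lambda)=\tau_r(A,\lambda)$. If in addition $\lambda$ minimizes $\tau_r(A,\cdot)$ globally, then $W_r(A)=\tau_r(A)$.*

*Proof* Choose $R>\alpha+\tau$ such that

$$\theta=\Big(\sum_{j=1}^rR^{j-1}\delta^{-j}\Big)^{-1}>\tau.$$

Obtain $\widetilde A$ from $A_\lambda$ by raising its smallest singular value to $\delta$. For $N\in\mathcal N_r(R)$, the operator $X\mapsto\widetilde AX-XN$ has the inverse

$$Y\mapsto\sum_{j=1}^r\widetilde A^{-j}YN^{j-1},$$

whose norm is at most $1/\theta$. Since $\operatorname{rank}(\widetilde A-A_\lambda)\le1$, this operator agrees with $L_N$ on a subspace of codimension at most $r$. Therefore $s_{r+1}(N)\ge\theta>\tau\ge s_r(N)$. Apply Theorems 2.9 and 2.10. □

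The left side of (1.2) increases with $\tau$. So the test may be run with the norm of any perturbation that makes $\lambda$ an eigenvalue of multiplicity at least $r$.

Near a nonderogatory multiple eigenvalue, Mailybaev [9] computes nearby matrices with such an eigenvalue by Newton's method. In that setting the two-norm distance is given exactly by (1.1).

**Corollary 3.2** *Suppose $A_0$ has an eigenvalue of multiplicity at least $r$, and every such eigenvalue has geometric multiplicity one. Then, for all $A$ in a neighborhood of $A_0$, the gap qualification holds at every global minimizer of $\tau_r(A,\cdot)$, and $W_r(A)=\tau_r(A)$.*

*Proof* Let $A_i\to A_0$, and let $\lambda_i$ minimize $\tau_r(A_i,\cdot)$. Then $\tau_r(A_i)\le\|A_i-A_0\|\to0$, and the $\lambda_i$ are bounded. Every limit point $\lambda$ satisfies $\tau_r(A_0,\lambda)=0$. By (2.3) it is an eigenvalue of $A_0$ of multiplicity at least $r$, so $\sigma_{n-1}(A_0-\lambda I)>0$. Hence (1.2) holds at $(A_i,\lambda_i)$ for all large $i$. □

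## 4 Examples with $r\ge3$

In this section the operators $L_N$ are taken at $\lambda=0$. We write $c_A(N)$ to show the dependence of the count on $A$.

### 4.1 Sharpness of the test

**Theorem 4.1** *For every $r\ge3$ and $\beta>1$ there is a matrix $A$ of order $2r+1$ such that the left side of (1.2) at $\lambda=0$ is less than $\beta$, but $\tau_r(A,0)<W_r(A,0)$.*

*Proof* Fix $1<b<\beta$, let $J=J_r$, and let $\delta>0$ be small. We construct $A=A_1\oplus C$.

*The block $C$.* Let $C$ have order $r+1$, with $Ce_i=a_ie_{i-1}$ and indices modulo $r+1$. The weights are $a_1=a_{r+1}=b\delta$ and $a_2=\dots=a_r=\delta$.

For $0\le i\le r$, the operator $X\mapsto CX-XJ$ sends the matrix with columns $v_je_{i+j}$ to the matrix with columns $(T_iv)_je_{i+j-1}$. Here $T_i$ is lower bidiagonal, with diagonal $a_{i+1},\dots,a_{i+r}$ and subdiagonal entries $-1$. So the singular values of the operator are those of $T_0,\dots,T_r$.

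As $\delta\to0$, all but one of the singular values of $T_i$ tend to $1$. The smallest is therefore asymptotic to $\det T_i$, which is $b\delta^r$ for $i=0,1$ and $b^2\delta^r$ otherwise. Also $T_1=FT_0^TF$, where $F$ reverses the coordinates. Hence the smallest singular value $\sigma\sim b\delta^r$ of the operator is exactly double.

Let $T_0v=\sigma u$ and $T_0^Tu=\sigma v$, with nonnegative unit vectors; this is possible since $T_0^{-1}$ is entrywise nonnegative. Then $v\to e_r$ and $u\to e_1$. The recurrences $v_{j-1}=a_jv_j-\sigma u_j$ and $u_{j+1}=a_ju_j-\sigma v_j$ give

$$v_j\sim\delta^{r-j},\qquad u_1\sim1,\qquad u_j\sim b\delta^{j-1}\quad(j\ge2).$$

The corresponding left and right singular vectors of $T_1$ are $Fv$ and $Fu$. Let $(U_0,V_0)$ and $(U_1,V_1)$ be the resulting $\sigma$-pairs, and put $D_{ij}=U_i^*U_j-V_i^*V_j$.

The matrices $D_{00}$ and $D_{11}$ are diagonal, and their first entries tend to $1$. Their second entries are $u_2^2-v_2^2$ and $v_{r-1}^2-u_{r-1}^2$. Divided by $\delta^2$, these tend to $b^2$ and $1$ if $r\ge4$, and to $b^2-1$ and $1-b^2$ if $r=3$. The matrix $D_{01}=D_{10}^*$ is supported on the subdiagonal, and its $(2,1)$ entry is $u_2v_r-v_2u_r\sim b\delta$. So the four matrices $D_{ij}$ are linearly independent for small $\delta$.

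*The block $A_1$.* Put $K=U_0^*V_0+U_1^*V_1$. By (2.2), $\sigma(D_{00}+D_{11})=[J,K]$. For small $\kappa>0$, the implicit function theorem gives a Hermitian $P$ near $I$ with

$$(I-\kappa K)P^{-1}(I-\kappa K)^*-P=-\kappa(D_{00}+D_{11}).$$

Indeed, at $\kappa=0$ and $P=I$ the derivative with respect to $P$ is $-2$ times the identity. Define

$$V=P^{1/2},\qquad U=P^{-1/2}(I-\kappa K)^*,\qquad A_1=(VJ+\sigma U)V^{-1}.$$

Then $U^*V=I-\kappa K$ and

$$U^*U-V^*V=-\kappa(D_{00}+D_{11}),\tag{4.1}$$

so (2.2) holds with $N=J$. The first equation of (2.1) holds for $A_1$ by definition. The second follows from the first and (2.2), because $V$ is invertible. Thus $(U,V)$ is a $\sigma$-pair of $J$ for $A_1$.

As $\kappa\to0$, $A_1$ tends to $J+\sigma I$. The companion matrix of $(w+\sigma)^{r-1}(w-(r-1)\sigma)$ is $J+O(\sigma^2)$, so $W_{r-1}(J+\sigma I,0)=O(\sigma^2)$. Also, $X\mapsto[J,X]$ has nullity $r$. Taking first $\delta$ and then $\kappa$ small, we therefore have

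$$W_{r-1}(A_1,0)<\sigma,\qquad s_{r-1}(J)<\sigma=s_r(J)<s_{r+1}(J),\tag{4.2}$$

where the singular values are those for $A_1$.

*The two distances.* By (4.1), stacking $(U,V)$, $\sqrt\kappa(U_0,V_0)$ and $\sqrt\kappa(U_1,V_1)$ gives a balanced $\sigma$-pair of the irreducible matrix $J$ for $A_1\oplus C\oplus C$. Theorems 2.3 and 2.2, together with (4.2), give

$$c_{A_1}(N)+2c_C(N)\ge r,\qquad c_{A_1}(N)\ge r-1$$

for every $N\in\mathcal N_r$. The counts are nonnegative integers, so $c_{A_1}(N)+c_C(N)\ge r$. Hence $\tau_r(A,0)\le\sigma$, and equality is attained at $N=J$.

Suppose $W_r(A,0)=\sigma$. By Theorem 2.2(ii), $J$ has a balanced $\sigma$-pair for $A$. It must be obtained by stacking $x(U,V)$ and $y_0(U_0,V_0)+y_1(U_1,V_1)$, for some scalars $x,y_0,y_1$. Balance means

$$\sum_{i,j=0}^1\bar y_iy_jD_{ij}=\kappa|x|^2(D_{00}+D_{11}).$$

Linear independence gives $|y_0|^2=|y_1|^2=\kappa|x|^2$ and $\bar y_0y_1=0$. So the pair is zero, a contradiction.

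Finally let $\delta\to0$, with $\kappa$ so small that $A_1\to J$. Then $\|A\|\to1$, and $\sigma_{n-1}(A)=\delta$ for small $\delta$. The left side of (1.2) tends to $b<\beta$. □

### 4.2 Failure by an unbounded factor

**Theorem 4.2** *Let $r\ge3$ and $t\ge1$, and put*

$$A(t)=Q\oplus0_{r-2},\qquad Q=\begin{bmatrix}0&t&0&0\\0&0&1&0\\0&0&0&t\\0&-1/t&0&0\end{bmatrix}.$$

*Then $\tau_r(A(t))\le\tau_r(A(t),0)\le t^{-3/2}$, whereas $\liminf_{t\to\infty}tW_r(A(t))>0$.*

*Proof* With $S_0=\operatorname{diag}(t^2,t,t,1)$, the matrix $S_0^{-1}QS_0$ is the companion matrix of $z^4+z$.

Perturb $Q\otimes I_2$ by $t^{-3/2}e_1e_2^T$ in block $(4,1)$ and by $t^{-3/2}e_2e_1^T$ in block $(4,3)$. This perturbation has norm $\sigma=t^{-3/2}$, and the characteristic polynomial becomes

$$\det\begin{bmatrix}z^4+z&-t^{1/2}\\-t^{-1/2}z^2&z^4+z\end{bmatrix}=z^5(z^3+2).$$

By Theorem 2.2(i), $2c_Q(N)\ge\min(5,r)\ge3$ for every $N\in\mathcal N_r$. Thus $c_Q(N)\ge2$. The block $0_{r-2}$ contributes at least $r-2$ zero singular values. Hence $\tau_r(A(t),0)\le\sigma$.

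Suppose the lower bound fails. Then, along a sequence $t\to\infty$, there are perturbations $\Delta=o(1/t)$ such that $A(t)+\Delta$ has an eigenvalue $\mu$ of multiplicity at least $r$. Put $S=S_0\oplus tI_{r-2}$. The $(4,1)$ entry $x$ of $S^{-1}\Delta S$ is $o(t)$. Its other entries are $o(1)$, and those outside row 4 and column 1 are $o(1/t)$.

The characteristic polynomial $\chi$ is affine in $x$, and the cofactor of $x$ involves only entries outside row 4 and column 1. Therefore, coefficientwise,

$$\chi(z)=z^{r+2}+z^{r-1}-xz^{r-2}+o(1).$$

The polynomial

$$z\chi'(z)-(r-2)\chi(z)=z^{r-1}(4z^3+1)+o(1)$$

has degree $r+2$ and a multiple root at $\mu$. Since $4z^3+1$ has simple roots, $\mu\to0$. But then $0=\chi^{(r-1)}(\mu)=(r-1)!+o(1)$, which is impossible. □

## 5 Conclusion

The formula $W_r(A)=\tau_r(A)$ holds without a linear independence assumption, provided the gap qualification holds at a minimizing $\lambda$. The inequality (1.2) guarantees this qualification. For a prescribed eigenvalue and $r\ge3$ its constant is optimal, and without any assumption the formula need not be correct even within a constant factor.

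The gap qualification is sufficient, and we do not claim that it is necessary. We also leave open whether (1.2) can be relaxed when it is applied only at a minimizing $\lambda$.

## References

1. Alam, R., Bora, S.: On sensitivity of eigenvalues and eigendecompositions of matrices. Linear Algebra Appl. **396**, 273–301 (2005)
2. Alam, R., Bora, S., Byers, R., Overton, M.L.: Characterization and construction of the nearest defective matrix via coalescence of pseudospectral components. Linear Algebra Appl. **435**, 494–513 (2011)
3. Burke, J.V., Overton, M.L.: Variational analysis of non-Lipschitz spectral functions. Math. Program. **90**, 317–351 (2001)
4. Gantmacher, F.R.: The Theory of Matrices, vol. 1. Chelsea, New York (1959)
5. Ikramov, Kh.D., Nazari, A.M.: Justification of a Malyshev-type formula in the nonnormal case. Mat. Zametki **78**(2), 241–250 (2005)
6. Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer, Berlin (1976)
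7. Kressner, D., Mengi, E., Nakić, I., Truhar, N.: Generalized eigenvalue problems with specified eigenvalues. IMA J. Numer. Anal. **34**, 480–501 (2014)
8. Lippert, R.A.: Fixing multiple eigenvalues by a minimal perturbation. Linear Algebra Appl. **432**, 1785–1817 (2010)
9. Mailybaev, A.A.: Computation of multiple eigenvalues and generalized eigenvectors for matrices dependent on parameters. Numer. Linear Algebra Appl. **13**, 419–436 (2006)
10. Malyshev, A.N.: A formula for the 2-norm distance from a matrix to the set of matrices with multiple eigenvalues. Numer. Math. **83**, 443–454 (1999)
11. Mengi, E.: Locating a nearest matrix with an eigenvalue of prespecified algebraic multiplicity. Numer. Math. **118**, 109–135 (2011)
12. Qiu, L., Bernhardsson, B., Rantzer, A., Davison, E.J., Young, P.M., Doyle, J.C.: A formula for computation of the real stability radius. Automatica **31**(6), 879–890 (1995)
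13. Wilkinson, J.H.: On neighbouring matrices with quadratic elementary divisors. Numer. Math. **44**, 1–21 (1984)
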